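\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cpi}{\pi_{\mathrm{CHK}}}
\newcommand{\MBK}{\mathbb{M}_{\mathrm{BK}}}

\title{Normal Bandits of Unknown Means and Variances Revisited:\\
\large A Short Proof of Asymptotic Optimality and a Sharper Finite Horizon Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller draws observations one at a time from $N\ge 2$ normal populations,
knowing neither their means nor their variances, and wants the expected total to
be as large as possible. Cowan, Honda and Katehakis proved a finite horizon
regret bound for an inflated sample mean index policy, and deduced that the
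policy is asymptotically optimal. We give a short, elementary proof of both
results. The difficult step, counting the rounds in which the best population is
underrated, reduces to one integral in polar coordinates, in which the exponent
of the index cancels the exponent of the chi density. The resulting bound is
smaller than the original one at every horizon. It also lowers the remainder
term from $O((\ln n)^{3/4}\ln\ln n)$ to $O((\ln n)^{2/3})$.
\end{abstract}

\section{Introduction and Summary}

A controller has $N\ge2$ independent populations, or bandits, and samples one of
them in each round. Successive samples $X^i_1,X^i_2,\ldots$ from bandit $i$ are
independent and normal, with unknown mean $\mu_i$ and unknown variance
$\sigma_i^2>0$. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Among the
bandits of mean $\mu^*$, let $i^*$ be one of least variance, and put
$\sigma_*=\sigma_{i^*}$. The first $k$ samples from bandit $i$ are summarized by
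\[
\bar X^i_k=\frac1k\sum_{j=1}^kX^i_j,\qquad
S_i^2(k)=\frac1k\sum_{j=1}^k\bigl(X^i_j-\bar X^i_k\bigr)^2 .
\]
If a policy $\pi$ samples bandit $i$ in $T^i_\pi(n)$ of the first $n$ rounds, its
\emph{regret} is
\begin{equation}\label{eq:regret}
R_\pi(n)=\sum_{i:\Delta_i>0}\Delta_i\,\E\bigl[T^i_\pi(n)\bigr].
\end{equation}

A policy is \emph{uniformly fast convergent} if $R_\pi(n)=o(n^\alpha)$ for every
$\alpha>0$ and every choice of means and variances. Extending the work of
\citet{LR85}, \citet[Theorem 1]{BK96} proved that every such policy satisfies,
for all means and variances,
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\frac{R_\pi(n)}{\ln n}\ \ge\
\MBK:=\sum_{i:\Delta_i>0}\frac{2\Delta_i}{\ln(1+\Delta_i^2/\sigma_i^2)} .
\end{equation}
A policy for which $R_\pi(n)/\ln n$ always tends to $\MBK$ is called
\emph{asymptotically optimal}. Burnetas and Katehakis proposed an index policy
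and left its optimality open. \citet{CHK} replaced the exponent $2/k$ in that
index by $2/(k-2)$, which gives the following rule.

\begin{tcolorbox}[colback=blue!1,arc=3pt]
\textbf{Policy $\cpi$.} For $t\ge1$ and $k\ge3$, let
\[
u_i(t,k)=\bar X^i_k+S_i(k)\sqrt{t^{2/(k-2)}-1}.
\]
\begin{itemize}
\item[i)] Use the first $3N$ rounds to take three samples from every bandit.
\item[ii)] In round $t+1$, where $t\ge3N$, sample a bandit $i$ that maximizes
$u_i\bigl(t,T^i_{\cpi}(t)\bigr)$. Ties may be broken in any way.
\end{itemize}
\end{tcolorbox}

Their main result (Theorems 3 and 4 of the arXiv version, to which we refer
throughout) is that $\cpi$ is asymptotically optimal, and that for all $n\ge3N$
and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:chk}
R_{\cpi}(n)\le\sum_{i:\Delta_i>0}\left(
\frac{2\ln n}{\ln\Bigl(1+\frac{\Delta_i^2}{\sigma_i^2}\frac{(1-\epsilon)^2}{1+\epsilon}\Bigr)}
+\sqrt{\frac{\pi}{2e}}\,\frac{8\sigma_*^3}{\Delta_i^3\epsilon^3}\ln\ln n
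+\frac{8\sigma_i^2}{\Delta_i^2\epsilon^2}+\frac{8}{\epsilon^2}+4\right)\Delta_i .
\end{equation}

The purpose of this paper is to prove that result more simply. The difficulty
lies in the rounds in which the index of $i^*$ falls below $\mu^*-\eta$, for a
small $\eta>0$. The original proof estimates the probability of this event for
each round $t$ and each sample size $k$, and then adds up the estimates. We
instead solve the inequality $u_{i^*}(t,k)<\mu^*-\eta$ for $t$. It becomes
$t<(r/v)^{k-2}$, where $v$ is the rescaled sample standard deviation, $w$ is the
rescaled shortfall of the sample mean, and $r^2=v^2+w^2$. The density of $v$
contains the factor $v^{k-2}$, so the powers of $v$ cancel in the expected number
of bad rounds. What remains is the same density evaluated at $r$, and that
integrates to one.

The idea of counting rounds first and integrating over the sample afterwards is
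taken from \citet{HT14}, who used it to prove the optimality of a form of
Thompson sampling in this model. \citet{CK15} gave general conditions for the
optimality of index policies such as $\cpi$. For other optimal policies for normal
bandits, see \citet{Chan20} and, under bounds on the parameters, \citet{BSH23}.
\citet{Ramdas26} has recently characterized the models in which some policy
attains the lower bound. These last three papers analyze policies other than
$\cpi$, and we know of no proof of \eqref{eq:chk} simpler than the original.

Section~\ref{sec:main} proves a finite horizon bound that implies \eqref{eq:chk}
(Theorem~\ref{thm:finite}), and derives from it asymptotic optimality
(Theorem~\ref{thm:opt}) and a remainder estimate (Theorem~\ref{thm:rem}).
Section~\ref{sec:compare} compares the argument with earlier ones. We use only
two outside facts, both of which the original proof also uses: the joint law of
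the normal sample mean and variance, and the lower bound \eqref{eq:lower}.

\section{The Finite Time Bound and the Optimality Theorem}\label{sec:main}

We need two estimates for a single i.i.d.\ $N(\mu,\sigma^2)$ sequence, and drop
the label $i$ in stating them. Neither involves the policy. Both are proved in
the Appendix.

\begin{proposition}\label{prop:under}
For every $\eta>0$,
\[
\sum_{k\ge3}\sum_{t\ge1}\P\bigl(u(t,k)<\mu-\eta\bigr)\le\frac{\pi\sigma^2}{2\eta^2}.
\]
\end{proposition}

\begin{proposition}\label{prop:over}
For every $\eta>0$ and $b>0$,
\[
\sum_{k\ge3}\P\bigl(\bar X_k+bS(k)\ge\mu+b\sigma+\eta\bigr)
\le\frac{2(1+b^2)\sigma^2}{\eta^2}.
\]
\end{proposition}

\begin{theorem}\label{thm:finite}
For all $n\ge3N$ and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:new}
R_{\cpi}(n)\le\sum_{i:\Delta_i>0}\left(
\frac{2\ln n}{\ln\Bigl(1+\frac{\Delta_i^2}{\sigma_i^2}(1-\epsilon)^2\Bigr)}
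+\frac{2\pi\sigma_*^2}{\Delta_i^2\epsilon^2}
+\frac{8\sigma_i^2}{\Delta_i^2\epsilon^2}
+\frac{8(1-\epsilon)^2}{\epsilon^2}+3\right)\Delta_i .
\end{equation}
\end{theorem}

Remark 1 below checks that \eqref{eq:new} implies \eqref{eq:chk}, constants
included. We first draw two consequences of the theorem, and then prove it.

\begin{theorem}\label{thm:opt}
For all means and variances, $\lim_{n\to\infty}R_{\cpi}(n)/\ln n=\MBK$.
\end{theorem}

\begin{proof}
Divide \eqref{eq:new} by $\ln n$, let $n\to\infty$, and then let $\epsilon\to0$.
This gives $\limsup_n R_{\cpi}(n)/\ln n\le\MBK$ for all means and variances. In
particular $\cpi$ is uniformly fast convergent, so \eqref{eq:lower} applies to it.
\end{proof}

\begin{theorem}\label{thm:rem}
For all $n\ge3N$,
\[
R_{\cpi}(n)\le\MBK\ln n+C(\ln n)^{2/3}+3\sum_{i}\Delta_i,
\]
where
\[
C=3\,\MBK+\sum_{i:\Delta_i>0}
\Bigl(\frac{8\pi\sigma_*^2+32\sigma_i^2}{\Delta_i}+32\Delta_i\Bigr).
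\]
\end{theorem}

\begin{proof}
By concavity, $\ln(1+(1-\epsilon)^2x)\ge(1-\epsilon)^2\ln(1+x)$ for $x>0$. By
convexity, $(1-\epsilon)^{-2}\le1+6\epsilon$ on $[0,\frac12]$. For
$\epsilon\le\frac12$, the logarithmic terms of \eqref{eq:new} therefore total at
most $(1+6\epsilon)\MBK\ln n$. Take $\epsilon=\frac12(\ln n)^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $T^i$ for $T^i_{\cpi}$. Fix $i$ with $\Delta_i>0$ and set
\[
\eta=\frac{\epsilon\Delta_i}{2},\qquad
b=\frac{(1-\epsilon)\Delta_i}{\sigma_i},\qquad
\ell=\frac{2\ln n}{\ln(1+b^2)},
\]
so that $\mu^*-\eta=\mu_i+b\sigma_i+\eta$. Suppose that bandit $i$ is sampled in
round $t+1$, where $3N\le t<n$, and let $k=T^i(t)\ge3$. Then at least one of the
following holds:
\begin{itemize}
\item[a)] $k-2\le\ell$;
\item[b)] $\bar X^i_k+bS_i(k)\ge\mu^*-\eta$;
\item[c)] $u_{i^*}(t,j)<\mu^*-\eta$ for some $j\ge3$.
\end{itemize}
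Indeed, if a) fails, then $t^{2/(k-2)}\le n^{2/\ell}=1+b^2$. If b) fails as well,
then, since $i$ has the largest index,
\[
u_{i^*}\bigl(t,T^{i^*}(t)\bigr)\le u_i(t,k)\le\bar X^i_k+bS_i(k)<\mu^*-\eta,
\]
which gives c).

Different samples of bandit $i$ have different values of $k$ and different values
of $t$. Hence a) accounts for at most $\ell$ samples. The expected number of $k$
satisfying b) is bounded by Proposition~\ref{prop:over}, and the expected number
of $t$ satisfying c) by Proposition~\ref{prop:under}. Adding the three initial
samples,
\[
\E\bigl[T^i(n)\bigr]\le3+\ell+\frac{2(1+b^2)\sigma_i^2}{\eta^2}
+\frac{\pi\sigma_*^2}{2\eta^2}.
\]
The right side is the bracket in \eqref{eq:new}, and \eqref{eq:regret} finishes
the proof.
\end{proof}

\noindent\textbf{Remark 1} (Recovering the original bound).
Compare the brackets in \eqref{eq:chk} and \eqref{eq:new}. The first term is
smaller in \eqref{eq:new}, and the third is the same. The last two terms of
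\eqref{eq:chk} exceed those of \eqref{eq:new} by $16/\epsilon-7>9$. With
$y=2\sigma_*/(\Delta_i\epsilon)$, it remains to see that
\[
9+\sqrt{\frac{\pi}{2e}}\,y^3\ln\ln n\ \ge\ \frac\pi2\,y^2 .
\]
Since $n\ge6$, we have $\sqrt{\pi/(2e)}\,\ln\ln n>0.4$. By the
arithmetic--geometric mean inequality, the left side is at least
$9+0.2y^3+0.2y^3\ge3(0.36)^{1/3}y^2>2y^2$. So \eqref{eq:new} implies
\eqref{eq:chk} for every $n\ge3N$ and every $\epsilon\in(0,1)$.

\section{A Comparison with Earlier Proofs}\label{sec:compare}

Splitting the samples of a bad bandit at a level $\mu^*-\eta$ is standard; see
\citet{KR95}, \citet{CHK} and \citet[Chapter 8]{LS20}.
Proposition~\ref{prop:over} is not new either. It follows from Gaussian
concentration for Lipschitz functions \citep[Theorem 5.6]{BLM13}, and we prove it
directly only to keep the argument elementary. It merges the separate mean and
variance terms of the original proof, and removes the factor $1+\epsilon$ from
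\eqref{eq:chk}.

The main saving is in Proposition~\ref{prop:under}. \citet{CHK} bound each term
of that double sum by a multiple of $1/(t\ln t)$. They do so by combining a normal
tail estimate, the inequality $e^{-x}\le1/x$, the evaluation of
$\E[U^{-1/2}e^{-cU}]$ for a chi-squared variable $U$, an inductive bound on a
ratio of gamma functions, and the inequality $e^x-1\ge(e/2)x^2$. Summation then
gives order $\eta^{-3}\ln\ln n$. They note that the factor $\ln\ln n$ can be
removed at the cost of a higher power of $1/\eta$. The proof here replaces those
five steps by one change of variables and the inequality
$\sin\theta\ge2\theta/\pi$, and it gives order $\eta^{-2}$ with no dependence on
$n$. The two calculus propositions behind their remainder estimate are not needed
for Theorem~\ref{thm:rem}. The general theorem of \citet{CK15} also passes through
a bound of order $1/(t\ln t)$. It is asymptotic, and leaves a tail condition to be
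verified in each model.

The closest precedent for our calculation is the proof of Lemma 8 in \citet{HT14}.
When their prior parameter is $-1/2$, one of the four terms in that proof is
bounded by a multiple of the expectation in \eqref{eq:count} below, and their
substitution amounts to polar coordinates. They first discard the factor
$e^{-aw}$ of \eqref{eq:cancel}, and evaluate the rest with beta and gamma
functions. We add two observations. The first is that this expectation directly
counts the bad rounds of $\cpi$. (A deterministic index is inverted in a similar
way by \citet{HT15}, for another policy and model.) The second is that the factor
$e^{-aw}$ should be kept. Its angular integral cancels the Jacobian, so that no
normalizing constant has to be computed, and it saves a power of $\eta$.

\appendix
\section{Proofs of the Propositions}

Replacing $X_j$ by $(X_j-\mu)/\sigma$ and $\eta$ by $\eta/\sigma$, we may take
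$\mu=0$ and $\sigma=1$. Then $\sqrt k\,\bar X_k$ has the standard normal density
$\varphi$ and is independent of $V=\sqrt k\,S(k)$, and $V^2\sim\chi^2_{k-1}$. Thus
$\E[e^{sV^2/2}]=(1-s)^{-(k-1)/2}$ for $s<1$, and $V$ has a density of the form
\[
g(v)=c_k\,v^{k-2}e^{-v^2/2},\qquad v>0 .
\]

\begin{proof}[Proof of Proposition~\ref{prop:under}]
Fix $k\ge3$, and put $a=\eta\sqrt k$ and $W=-\sqrt k\,\bar X_k-a$. The event
$u(t,k)<-\eta$ says that $V\sqrt{t^{2/(k-2)}-1}<W$, that is,
\[
W>0\quad\text{and}\quad t<\bigl(1+W^2/V^2\bigr)^{(k-2)/2}.
\]
For any $L>0$, at most $L$ positive integers lie below $L$. Hence
\begin{equation}\label{eq:count}
\sum_{t\ge1}\P\bigl(u(t,k)<-\eta\bigr)
\le\E\Bigl[\bigl(1+W^2/V^2\bigr)^{(k-2)/2}\,\mathbf 1\{W>0\}\Bigr].
\end{equation}
The density of $W$ is $\varphi(w+a)=\varphi(a)e^{-aw}e^{-w^2/2}$. With
$v=r\cos\theta$ and $w=r\sin\theta$, the integrand of this expectation is
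\begin{equation}\label{eq:cancel}
(r/v)^{k-2}\,g(v)\,\varphi(w+a)=\varphi(a)\,e^{-aw}\,g(r).
\end{equation}
The expectation therefore equals
\[
\varphi(a)\int_0^\infty g(r)
\left(\int_0^{\pi/2}re^{-ar\sin\theta}\,d\theta\right)dr .
\]
Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, the inner integral is at most
$\pi/(2a)$. As $g$ integrates to one, \eqref{eq:count} is at most
$\pi\varphi(a)/(2a)$. This bound decreases in $a=\eta\sqrt k$, so its sum over $k$
is at most
\[
\int_0^\infty\frac{\pi\,\varphi(\eta\sqrt x)}{2\eta\sqrt x}\,dx
=\frac{\pi}{\eta^2}\int_0^\infty\varphi(a)\,da=\frac{\pi}{2\eta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:over}]
Write $S=S(k)$. For $\lambda>0$ we have $2S\le(1+\lambda)+S^2/(1+\lambda)$. Using
the moment generating function of $V^2=kS^2$ at $s=\lambda/(1+\lambda)$, and then
$1+\lambda\le e^\lambda$,
\[
\E\bigl[e^{k\lambda(S-1)}\bigr]
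\le e^{k\lambda(\lambda-1)/2}(1+\lambda)^{(k-1)/2}\le e^{k\lambda^2/2}.
\]
Also $\E[e^{k\lambda\bar X_k}]=e^{k\lambda^2/2}$. By independence and Markov's
inequality,
\[
\P\bigl(\bar X_k+b(S-1)\ge\eta\bigr)\le e^{-k\lambda\eta+k\lambda^2(1+b^2)/2}.
\]
At $\lambda=\eta/(1+b^2)$ the right side is $e^{-k\gamma}$, where
$\gamma=\eta^2/(2(1+b^2))$. Finally, $\sum_{k\ge1}e^{-k\gamma}\le1/\gamma$.
\end{proof}

\noindent\textbf{Remark 2} (If only the limit is wanted).
Theorem~\ref{thm:opt} requires only that the sum in Proposition~\ref{prop:under}
be finite, and for this even the change of variables can be skipped. A standard
normal $Z$ satisfies $\P(Z>a+x)\le e^{-a^2/2}e^{-x^2/2}$ for $a,x\ge0$.
Conditioning on $V$ gives
\[
\P\bigl(u(t,k)<-\eta\bigr)
\le e^{-k\eta^2/2}\,\E\Bigl[e^{-(t^{2/(k-2)}-1)V^2/2}\Bigr]
=e^{-k\eta^2/2}\,t^{-1-1/(k-2)},
\]
a bound of the type assumed in Condition R3 of \citet{CK15}. Its sum over $t\ge1$
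is at most $(k-1)e^{-k\eta^2/2}$, which is summable in $k$. This route gives order
$\eta^{-4}$, so it proves Theorem~\ref{thm:opt} but does not recover
\eqref{eq:chk}.

\end{document}
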